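# How Many Bidders Must a Truthful Mechanism Treat Differently?

Claude

*Autonomous unpublished manuscript*

## Abstract

The random sampling mechanisms of Balcan, Blum, Hartline and Mansour compete with the best single offer in a class $\mathcal G$, but they give one offer to half of the market and another to the other half. We ask how small the second group can be. A mechanism has *$t$ exceptions* if, on every input and for every outcome of its coins, all but $t$ bidders receive the same offer. We show that the best worst-case approximation factor with $t$ exceptions is $|\mathcal G|^{1/(t+1)}$, up to a factor of 2. For a $1-\epsilon$ fraction of the optimal profit, $(1+o(1))\epsilon^{-1}\ln|\mathcal G|$ exceptions are necessary and sufficient.

For a digital good we count only the bidders whose *outcome* departs from a uniform price. The optimal competitive ratio is then $\Theta(\log n)$ with no such bidder and $\Theta(1+\frac{\log\log n}{t})$ with $t\ge1$ of them. Finally, near-uniform treatment does not require randomness. A deterministic mechanism can lose $\epsilon$ per bidder, relative to the largest payment, with $O(\epsilon^{-2}\log^2(n|\mathcal G|))$ exceptions. Deterministic mechanisms need $\Omega(\log n)$ exceptions even for two prices.

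*Key words:* Mechanism Design, Profit Maximization, Unlimited Supply, Price Discrimination, Envy-Freeness, Digital Good Auction.

## 1 Introduction

A seller with unlimited supply would like to make the most profitable offer in some class $\mathcal G$ to all of its customers. It can learn which offer this is only from the customers themselves, and a customer who can influence her own offer has a reason to lie. Balcan, Blum, Hartline and Mansour [2] resolve this conflict in great generality. They split the bidders at random and give each half the offer that is best for the other half. If no bidder pays more than $h$, this earns a $1-\epsilon$ fraction of the optimal profit once that profit is of order $h\epsilon^{-2}\ln|\mathcal G|$.

In Note 2 of their paper they observe that the benchmark treats all bidders alike while the mechanism does not, and that some such discrepancy is unavoidable by a theorem of Goldberg and Hartline [9]. That theorem, however, only forces *one* bidder to be treated differently. Random sampling treats half of the market differently. The gap matters to a seller, who can publish a price list with a handful of exceptions but can hardly publish one that is wrong for every second customer.

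We study the number of exceptions as a resource. The obvious way to economize on it is to make one side of the split small. When the optimal profit is at least the number of bidders $n$, a sample of order $h\epsilon^{-2}\ln|\mathcal G|$ suffices. This turns out to be far from the best possible. A mechanism may read all of the bids, provided that its decision rests on only a few of them.

**Our contributions:** We obtain bounds in three settings.

**General Offer Classes:** We give a mechanism with $t$ exceptions and expected profit at least $|\mathcal G|^{-1/(t+1)}(\mathrm{OPT}_{\mathcal G}-th)$. In particular, $\epsilon^{-1}\ln|\mathcal G|$ exceptions suffice for a factor of $1-\epsilon$, whatever $n$ and $h$ are. The market need be no larger than random sampling requires. A lower bound matches the factor to within 2, and matches the number of exceptions including its leading constant.

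**Digital Good Auction:** We determine the optimal competitive ratio of auctions that are envy-free except for $t$ bidders. One exception improves the ratio exponentially, from $\Theta(\log n)$ to $\Theta(\log\log n)$. A constant ratio takes $\Theta(\log\log n)$ exceptions.

**Deterministic Mechanisms:** We show that all but polylogarithmically many bidders, each ignoring her own bid, can agree *deterministically* on a representative sample of the market. Any pricing algorithm can then be run on that sample. We also exhibit a task for which one exception suffices with randomness and $\Omega(\log n)$ are needed without it.

**Related Work:** The closest work is that of Goldberg and Hartline [9]. They place the competitive ratio of truthful envy-free auctions between $\Omega(\log n/\log\log n)$ and $O(\log n)$, a gap that our case $t=0$ closes. They recover a constant ratio by letting truthfulness or envy-freeness fail with small probability, using consensus estimates [10]; see also [13]. We require both truthfulness and the bound on exceptions to hold with certainty.

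The exponential mechanism [16] makes a single offer but is only approximately truthful. The law of our common offer resembles the power mechanism of Epasto et al. [6], who also prove approximation–smoothness trade-offs for soft-max functions. Decisions that depend only on a small witness set appear in learning theory as stable compression schemes [4]. The functions in our lower bounds are relatives of functions of low downward sensitivity [12]. Aggarwal et al. [1] and Ben-Zwi et al. [3] derandomize digital good auctions through hat-guessing games, without bounding how many bidders see a different price.

**Structure of this paper:** Section 2 fixes the model. Section 3 treats general offer classes, Section 4 the digital good auction, and Section 5 deterministic mechanisms. Section 6 lists what remains open.

## 2 Model, Notation, and Definitions

We use the abstract model of [2]. There is a set $S=\{1,\dots,n\}$ of bidders and a finite class $\mathcal G$ of offers. Making offer $g$ to bidder $i$ yields profit $g(i)\in[0,h]$, which is determined by her reported type and her public attributes. We write $g(T)=\sum_{i\in T}g(i)$ and $\mathrm{OPT}_{\mathcal G}=\max_g g(S)$.

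A deterministic mechanism chooses bidder $i$'s offer as a function of the other bids $x_{-i}$, and is therefore truthful. A randomized mechanism is a distribution over deterministic ones. We write $\log$ for $\log_2$.

**Definition 1.** A deterministic mechanism has *$t$ exceptions* if for every bid vector $x$ there is a *common offer* $F(x)\in\mathcal G$ that all but at most $t$ bidders receive. A randomized mechanism has $t$ exceptions if every mechanism in its support does.

For a digital good, a truthful deterministic auction gives bidder $i$ a price $p_i(x_{-i})\in[0,\infty]$. She wins and pays $p_i$ if her value exceeds $p_i$, and she loses if it is smaller. Ties may go either way. The standard notion of equal treatment here concerns outcomes, and is more permissive than Definition 1.

**Definition 2.** A deterministic auction is *$t$-envy-free* if for every $x$ there is a price $F(x)\in[0,\infty]$ such that all but at most $t$ bidders either win and pay $F(x)$, or lose and have value at most $F(x)$. A randomized auction is $t$-envy-free if every auction in its support is.

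In both definitions we fix one choice of $F(x)$ for each $x$. Our lower bounds use the following notion.

**Definition 3.** A function $Y$ from bid vectors to $\{0,1\}$ is *$t$-predictable* on a set $\Theta$ of types if there are guesses $y_i(x_{-i})$ such that, at every $x$, at most $t$ bidders with types in $\Theta$ are *wrong*, meaning that $y_i(x_{-i})\ne Y(x)$.

If two bid vectors differ only in bid $i$ and have different values of $Y$, then bidder $i$ is wrong at one of them.

## 3 A Generic Mechanism

Let $\pi$ be a probability distribution on $\mathcal G$ and let $0\le t<n$. The mechanism $\mathrm{WO}_{(\pi,t)}$ (Witnessed Offer) is as follows.

1. Draw $s$ uniformly from $\{0,\dots,t\}$. For every $g\in\mathcal G$ and every set $T$ of $s$ bidders, draw an independent exponential random variable $E_{g,T}$ of mean 1.
2. Give the pair $(g,T)$ the *weight* $\pi(g)\prod_{i\in T}g(i)$. Its *score* is its weight divided by $E_{g,T}$.
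3. Give bidder $i$ the offer of the highest-scoring pair $(g,T)$ with $i\notin T$. Break ties lexicographically.

Bidder $i$'s offer does not depend on her bid. If $(g^*,T^*)$ is the highest-scoring pair overall, then everyone outside $T^*$ receives $g^*$. So the mechanism is truthful and has $t$ exceptions.

**Note 1:** The outcome can be sampled with $\mathrm{poly}(n,|\mathcal G|)$ arithmetic operations. Let $R$ be the set of bidders who have no offer yet. By memorylessness, the next pair that matters is distributed in proportion to weight among the pairs with $T\not\supseteq R$. It can be drawn by dynamic programming over the bidders, and at most $t+1$ draws are needed.

### 3.1 Generic Analysis

**Theorem 1.** *For every $g\in\mathcal G$, with $h_g=\max_i g(i)$, the expected profit of $\mathrm{WO}_{(\pi,t)}$ is at least*
$$\pi(g)^{1/(t+1)}\,\bigl(g(S)-t\,h_g\bigr).$$

**Corollary 2.** *For uniform $\pi$ the expected profit is at least $|\mathcal G|^{-1/(t+1)}(\mathrm{OPT}_{\mathcal G}-th)$. For $t=\lfloor\epsilon^{-1}\ln|\mathcal G|\rfloor$ it is at least*
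$$(1-\epsilon)\mathrm{OPT}_{\mathcal G}-h\epsilon^{-1}\ln|\mathcal G|.$$

The last quantity is at least $(1-2\epsilon)\mathrm{OPT}_{\mathcal G}$ once $\mathrm{OPT}_{\mathcal G}\ge h\epsilon^{-2}\ln|\mathcal G|$, which is the convergence rate of [2]. A non-uniform $\pi$ plays the role of structural risk minimization, and the mechanism need not know $h$. For the discretized pricings of $m$ items in [2, Section 6.1] we have $\ln|\mathcal G|=\tilde O(m)$, so one price list serves all but $\tilde O(m/\epsilon)$ bidders.

**Proof of Theorem 1:** We may assume $\pi(g)>0$ and $g(S)>th_g$. For $0\le s\le t+1$, let $Z_s$ be $s!$ times the total weight of all pairs with $|T|=s$. Thus $Z_0=1$. Counting only the pairs with offer $g$, and choosing the members of $T$ one at a time, we get
$$Z_s\ge\pi(g)\,(g(S)-th_g)^s>0 .$$

Given $s$, each pair has the highest score with probability proportional to its weight. When $(g',T)$ is highest, the profit is at least $g'(S\setminus T)$. The expected profit given $s$ is therefore at least
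$$\frac{s!}{Z_s}\sum_{g'}\pi(g')\sum_{|T|=s}\ \sum_{j\notin T}\ \prod_{i\in T\cup\{j\}}g'(i)=\frac{Z_{s+1}}{Z_s},$$
because each set of size $s+1$ is counted $s+1$ times. By the inequality of arithmetic and geometric means,
$$\frac1{t+1}\sum_{s=0}^t\frac{Z_{s+1}}{Z_s}\ \ge\ Z_{t+1}^{1/(t+1)}\ \ge\ \pi(g)^{1/(t+1)}(g(S)-th_g).\qquad\square$$

### 3.2 Lower Bounds

**Theorem 3.** *For every $N\ge2$ there is a class $\mathcal G$ of $N$ offers, with $h=1$, for which the following holds. Suppose a mechanism with $t$ exceptions has expected profit at least $\alpha\,\mathrm{OPT}_{\mathcal G}-c$ on all markets of all sizes, where $c$ does not depend on the market. Then for every $r>1$,*
$$\alpha\le\frac1r+\Bigl(1-\frac1r\Bigr)\frac{r^t}{N}.$$
*In particular $\alpha\le2N^{-1/(t+1)}$. If $\alpha=1-\epsilon$, then $t\ge(1-o(1))\epsilon^{-1}\ln N$ as $N\to\infty$ and $\epsilon\to0$.*

The proof converts bidders, one at a time, to a very common type, which we call type 0. Let $x^i$ denote $x$ with bidder $i$ converted. A *census* specifies how many bidders have each type. Probabilities under a census refer to a uniformly random bid vector with those counts.

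**Lemma 4.** *Let $Y$ be $t$-predictable on a set containing types $0$ and $j$. Fix $n$ and the counts of all other types. Under the census with $k$ bidders of type $j$, let $P(k)=\Pr[Y(x)=1]$ and $q(k)=\Pr[Y(x)\ne Y(x^i)]$, where $i$ is a random bidder of type $j$. If $k\ge1$ and this census has at least $n_0$ bidders of type $0$, then:*

*(a) $P(k-1)\ge(1-\frac tk)P(k)-\frac t{n_0}$.*

*(b) $|P(k)-P(k-1)|\le q(k)$.*

*(c) $q(k-1)\ge(1-\frac{2t}{k-1})\,q(k)-\frac{2t}{n_0}$, for $k\ge2$.*

**Proof:** The vector $x^i$ is uniform under the census with $k-1$ bidders of type $j$, which gives (b). Given $x$, bidder $i$ is wrong at $x$ with probability at most $t/k$. Given $x^i$, she is a uniformly random bidder of type 0, so
$$\Pr[i\text{ is wrong at }x^i]\le t/n_0.\tag{1}$$
If she is wrong at neither vector, then $Y(x^i)=Y(x)$. This gives (a).

For (c), draw a second bidder $i'\neq i$ of type $j$. Then $q(k-1)=\Pr[Y(x^{i'})\ne Y(x^{ii'})]$. This event occurs whenever $Y(x)\ne Y(x^i)$ and $i'$ is wrong at none of $x,x^i,x^{i'},x^{ii'}$. Given $x$ and $i$, bidder $i'$ is wrong at one of the first two with probability at most $2t/(k-1)$. As in (1), she is wrong at each of the last two with unconditional probability at most $t/n_0$. $\square$

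**Proof of Theorem 3:** There are $N$ items, and offer $j$ puts only item $j$ on sale, at price 1. A bidder of type $j\ge1$ buys only item $j$, and a bidder of type 0 buys nothing. Fix $m>t$ and let $k=\lceil rm\rceil$. The base census has $m$ bidders of each type $j\ge1$. Census $j$ raises the count of type $j$ to $k$, so its optimal profit is $k$. All remaining bidders have type 0.

For each outcome of the coins, the indicator of $F=j$ is $t$-predictable on all types: each bidder guesses according to her own offer. Averaging over the coins, some $j$ has $\Pr[F=j]\le1/N$ under the base census. By Lemma 4(a), under census $j$,
$$\Pr[F=j]\le\rho\Bigl(\frac1N+\frac{kt}{n-Nk}\Bigr),\qquad \rho=\prod_{l=m+1}^k\frac l{l-t}=\binom kt\Big/\binom mt .$$
The expected profit under census $j$ is at most $m+(k-m)\Pr[F=j]+t$, and it is at least $\alpha k-c$. Let $n\to\infty$, divide by $k$, and let $m\to\infty$. Since $\rho\to r^t$, the main inequality follows.

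Taking $r=N^{1/(t+1)}$ gives $\alpha\le2/r$. For $\alpha=1-\epsilon$ the inequality reads $\epsilon\ge(1-1/r)(1-r^t/N)$. Choose $r$ with $1-1/r=(1+1/\ln N)\epsilon$. Then $r^t\ge N/(1+\ln N)$, while $\ln r=(1+o(1))\epsilon$. $\square$

## 4 The Digital Good Auction

We now allow arbitrary nonnegative values $v_{(1)}\ge\dots\ge v_{(n)}$ and use the standard benchmark $\mathrm{OPT}^{(k)}=\max_{j\ge k}j\,v_{(j)}$ of [8]. The competitive ratio of an auction is the worst-case ratio of this benchmark to its expected profit.

**Theorem 5.** *Let $n$ be large and let $\max(2,2t)\le k\le2^{\sqrt{\log n}}$. The best competitive ratio against $\mathrm{OPT}^{(k)}$ of a truthful $t$-envy-free auction is*
$$\Theta(\log n)\ \text{ if }t=0,\qquad\qquad\Theta\Bigl(1+\frac{\log\log n}{t}\Bigr)\ \text{ if }t\ge1,$$
*where the implied constants are absolute.*

### 4.1 Upper Bounds

We use two standard auctions that are truthful and 0-envy-free. The *$j$-Vickrey auction* sells to the top $j$ bidders at price $v_{(j+1)}$. The *profit extractor* with target $R$ [17,10] finds the largest $j$ with $jv_{(j)}\ge R$ and sells to the top $j$ bidders at price $R/j$. It sells nothing if there is no such $j$.

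For $t=0$, run the $j$-Vickrey auction for a random power of two $j<n$, as in [9]. One of these choices earns at least $\mathrm{OPT}^{(2)}/2$.

For $t\ge1$, we use the exceptions to estimate the optimal *profit*, and leave the choice of price to the extractor. Let $A=e(4\log n)^{1/t}$. With probability $1/2$ run the $t$-Vickrey auction. Otherwise proceed as follows.

1. Draw independent uniform $U_i\in(0,1)$, and draw $z$ uniformly from $\{0,\dots,\lceil\log 2A\rceil\}$.
2. Call a set $T$ of $t$ bidders *eligible* if $U_i\le1/16$ for all $i\in T$. Its score is $t\cdot\min_{i\in T}v_i/\max_{i\in T}U_i$.
3. Let $R_i$ be the highest score of an eligible set not containing $i$, or 0 if there is none. Give bidder $i$ her outcome in the profit extractor with target $2^{-z}R_i$, run on all the bids.

This is truthful because $R_i$ does not depend on $v_i$. Let $R$ be the highest score of any eligible set, or 0 if there is none. All but $t$ bidders have $R_i=R$, so the auction is $t$-envy-free.

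Write $\mathrm{OPT}=\mathrm{OPT}^{(2t)}=k^*v_{(k^*)}$ with $k^*\ge 2t$. If $k^*<128t$, the Vickrey auction earns at least $\mathrm{OPT}/128$. Otherwise consider three events.

* Fewer than $t$ of the top $2t$ bidders have $U_i\le1/16$. This fails with probability at most $\binom{2t}t16^{-t}\le1/8$.
* At least $t$ of the top $k^*$ bidders have $U_i\le8t/k^*$. By Chebyshev's inequality this fails with probability at most $8t/(7t)^2<1/6$.
* For every power of two $j\in[4,2n)$, fewer than $t$ of the top $\min(j,n)$ bidders have $U_i\le t/(Aj)$. This fails with probability at most $(e/A)^t\log n=1/4$.

All three hold with probability greater than $1/3$. In that case the second gives $R\ge\mathrm{OPT}/8$. By the first, the lowest-ranked member of any eligible set has some rank $\ell>2t$. Applying the third with $j/2<\ell\le j$ bounds the score of that set by $Ajv_{(\ell)}\le2A\cdot\mathrm{OPT}$.

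Hence some $z$ puts the target $2^{-z}R$ in $[\mathrm{OPT}/8,\mathrm{OPT}]$. The extractor then sells to at least $k^*\ge2t$ bidders, so those with $R_i=R$ pay at least half of the target. The competitive ratio is $O(\log A)=O(1+\frac{\log\log n}t)$.

### 4.2 Lower Bounds

An envy-free auction can use the bids of its losers freely, so the price $F$ as a whole need not be predictable. Part of it is.

**Lemma 6.** *In a deterministic truthful $t$-envy-free auction, for every $\theta$, the indicator $Y_\theta$ of $F<\theta$ is $t$-predictable on the values that are at least $\theta$.*

**Proof:** Let bidder $i$ guess the indicator of $p_i<\theta$. Suppose she has value $v_i\ge\theta$ and is not one of the $t$ exceptions. If she wins, then $p_i=F$. If she loses, then $p_i$ and $F$ are both at least $v_i\ge\theta$. In both cases her guess is right. $\square$

**The case $t=0$.** We adapt the usual martingale example against prophet inequalities for dependent variables (see [14]). Let $s=\lfloor\log_4(n/k)\rfloor$, and fix sets $S_0\supset\dots\supset S_s$ with $|S_b|=k4^{s-b}$. Let $\theta_0=1$. Independently for each $b$, let $\theta_{b+1}$ be $2\theta_b$ with probability $2/3$ and $8\theta_b$ otherwise. A bidder has value $\theta_b$ for the largest $b$ such that she lies in $S_b$, and value 0 if she is outside $S_0$. Then $r_b=\theta_b|S_b|$ is a martingale that halves or doubles at each step, and $\mathrm{OPT}^{(k)}\ge\max_br_b$.

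Fix a deterministic auction. Two markets that agree on $\theta_0,\dots,\theta_b$ differ only in bids that are at least $\theta_b$ in both. Changing these bids one at a time, Lemma 6 shows that the two markets agree on whether $F<\theta_b$. So the first $b$ with $F<\theta_b$, or $s$ if there is none, is a stopping time $\tau$.

If $\theta_{\tau-1}\le F<\theta_\tau$, the profit is at most $\max(r_{\tau-1},r_\tau)\le2r_\tau$. If $F<\theta_0$ or $F\ge\theta_s$, it is at most $r_\tau$. By optional stopping, the expected profit is at most $2r_0$.

Now reweight paths by $r_s/r_0$. Under the new measure each step doubles with probability $2/3$. So for large $s$ and any integer $1\le a\le s/6$, the walk reaches $2^ar_0$ with probability at least $1/2$. Under the original measure it therefore does so with probability at least $2^{-a-1}$. Hence
$$\mathbf E\bigl[\max_br_b\bigr]\ge\sum_{a=1}^{\lfloor s/6\rfloor}2^{a-1}r_0\,2^{-a-1}=\Omega(r_0\log n).$$
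Averaging over the coins extends the bound to randomized auctions.

**The case $t\ge1$.** We first show that a predictable function cannot notice a large increase in one of many types.

**Lemma 7.** *Let $Y$ be $t$-predictable on the types $0,1,\dots,L$, and let $r\ge2$ be an integer. Take a base census with $m_j\ge4t$ bidders of each type $j\in\{1,\dots,L\}$ and at least $4rM^2$ of type $0$, where $M=\sum_jm_j$. Other types may also be present. Let census $j$ raise the count of type $j$ to $rm_j$, at the expense of type $0$. Then*
$$\sum_{j=1}^L\bigl|\mathbf E_j[Y]-\mathbf E_{\rm base}[Y]\bigr|\le2t\,r^{4t+1}.$$

**Proof:** All the censuses involved have at least $n_0=3rM^2$ bidders of type 0. Let $q_j$ be the function $q$ of Lemma 4 for type $j$. For $l\ge4t$ we have $(1-2t/l)^{-1}\le1+4t/l\le(1+1/l)^{4t}$. Iterating Lemma 4(c) therefore gives
$$q_j(l)\le r^{4t}\bigl(q_j(m_j)+2trm_j/n_0\bigr)\qquad\text{for }m_j\le l\le rm_j .$$
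By Lemma 4(b), the $j$-th term of the sum is at most $r^{4t+1}\bigl(m_jq_j(m_j)+2trm_j^2/n_0\bigr)$.

Under the base census, $\sum_jm_jq_j(m_j)$ is the expected number of bidders $i$ of types $1,\dots,L$ with $Y(x)\ne Y(x^i)$. Each of these is wrong at $x$ or at $x^i$, so by (1) this number is at most $t+tM/n_0$. The lemma follows because $M+2rM^2\le n_0$. $\square$

We now build the hard markets. For a parameter $s\ge1$, let $L=8ts^22^{s(4t+1)}$. Let $u_s$ be the least power of two that is at least $2k$, and set
$$u_{b-1}=2^{2L+4+s}\,u_b^2\qquad(b=s,\dots,1).$$
A *level of size $m$* consists of $m$ bidders of value $1/m$. For $1\le b\le s$, *band $b$* consists of a *reservoir* level of size $u_{b-1}$ and $L$ *ordinary* levels of sizes $2u_b,4u_b,\dots,2^Lu_b$. Its values lie in $I_b=[1/u_{b-1},1/u_b)$.

Market 0 consists of the $s$ bands, padded with bidders of value 0. The level sizes are distinct powers of two. So no single price earns more than 2, and fewer than $2u_0$ bidders have positive value. We have
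$$\log u_0\le2^s(\log u_s+2L+4+s)\le2^{O(st)}\sqrt{\log n}.$$
Thus $n$ bidders suffice for $s=\lfloor c\log\log n/t\rfloor$, where $c>0$ is a small absolute constant. If this $s$ is 0, the claimed bound is a constant and follows from a market of equal values.

Market $a$ is obtained from market $a-1$ by choosing a random ordinary level of band $a$ and multiplying its number of bidders by $2^a$. The new members come from the reservoir of band $a$. In every market the values are assigned to bidders in uniformly random order.

In market $a$ we have $\mathrm{OPT}^{(k)}\ge2^a$. The change in band $b$ affects demand only at prices in $I_b$, and adds at most $2^b$ to the profit of such a price. The exceptions pay at most $t/u_s\le1$ in total. So a deterministic auction earns, in market $a$, an expected profit
$$\Pi_a\le3+\sum_{b\le a}2^b\Pr\nolimits_a[F\in I_b].$$

The indicator of $F\in I_b$ is $Y_{1/u_b}-Y_{1/u_{b-1}}$. By Lemma 6, both terms are $t$-predictable on the values of every band $d>b$. Condition on the choices made in the bands before $d$, and apply Lemma 7 to band $d$, with its reservoir as type 0 and $r=2^d$. The size condition holds because $M<2^{L+1}u_d$. Passing from market $d-1$ to market $d$ thus changes the expectation of each term by at most $2t\,2^{s(4t+1)}/L=1/(4s^2)$.

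It follows that $\Pr_a[F\in I_b]\le\Pr_s[F\in I_b]+1/(2s)$ for $b\le a$. Since the intervals $I_b$ are disjoint,
$$\sum_{a=1}^s2^{-a}\Pi_a\le3+2\sum_{b=1}^s\Bigl(\Pr\nolimits_s[F\in I_b]+\frac1{2s}\Bigr)\le6 .$$
By averaging, the same bound holds for randomized auctions. Some $a$ therefore has $\Pi_a\le6\cdot2^a/s$, and the competitive ratio is at least $s/6$. This completes the proof of Theorem 5. $\square$

## 5 Deterministic Mechanisms

The mechanisms above use coins to hide which bidders will be decisive. Without coins, the market can be placed exactly where the common offer changes, and one might expect many bidders to be decisive there. Nevertheless, polylogarithmically many exceptions suffice. We return to Definition 1.

**Theorem 8.** *Let $\mathcal A$ be a deterministic $\beta$-approximation algorithm for optimizing over $\mathcal G$. For every $n\ge2$ and $\epsilon\in(0,1)$ there is a deterministic truthful mechanism with*
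$$t=O\bigl(\epsilon^{-2}\log^2(n|\mathcal G|)\bigr)$$
*exceptions whose profit is always at least $\mathrm{OPT}_{\mathcal G}/\beta-\epsilon hn-th$.*

When $\mathrm{OPT}_{\mathcal G}\ge n$, as in [2], replacing $\epsilon$ by $\epsilon/(\beta h)$ gives profit $(1-\epsilon)\mathrm{OPT}_{\mathcal G}/\beta-th$.

The mechanism walks down a fixed tree of samples. It moves on whenever the current sample is contradicted by another one, a test in the spirit of $\mathrm{BPP}\subseteq\mathrm{ZPP}^{\mathrm{NP}}$ [11]. Contradictions are rare. A bidder who cannot evaluate a test because she belongs to one of its samples therefore guesses that the walk continues toward most of the remaining contradictions. As in a heavy-path decomposition [19], this guess fails at only logarithmically many steps.

### 5.1 A Tree of Samples

Scale so that $h=1$, and let $\eta=\epsilon/10$. For the purposes of the walk, round every $g(i)$ down to a multiple of $1/n$. With $B=\lceil n|\mathcal G|\log(n+1)\rceil+1$, there are at most $2^{B-1}$ rounded inputs. Let $r=\lceil\log(200B^2)\rceil$.

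A *sample* is a set of $D=\lceil C\eta^{-2}\log B\rceil$ bidders, where $C$ is a large constant. If $D>n$, the theorem is trivial with $t=n$, so assume $D\le n$. In particular $1/n\le\eta$.

Let $a(T)\in[0,1]^{\mathcal G}$ be the vector of average rounded payoffs on a set $T$. Call a sample $T$ *accurate* if $\|a(T)-a(S)\|_\infty\le\eta$. For large $C$ we have $\eta D>r+1$. Also, by Theorem 11 in Appendix A, a random sample is inaccurate on a given input with probability at most $\delta=1/(4eB(B+1))$.

Consider the complete $B$-ary tree of depth $B$, with ordered children. Each node $u$ will carry a sample $T_u$, and each edge $f$ a sample $T_f$. The *slack* of an edge $f$ leaving $u$ is
$$\sigma(f)=D\cdot\max\bigl(0,\ 3\eta-\|a(T_u)-a(T_f)\|_\infty\bigr).$$
It depends only on the bids in $T_u\cup T_f$, and one bid can change it by at most 1. The edge is *open* if $\sigma(f)=0$, and *near* if $\sigma(f)\le r+1$.

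**Lemma 9.** *The samples can be chosen so that, on every input:*

*(a) every internal node has an outgoing edge whose sample is accurate;*

*(b) at most $B^2$ nodes can be reached from the root along near edges, and none of them is a leaf.*

**Proof:** For each internal node, independently, draw its own sample and those of its $B$ outgoing edges at random, conditioned on (a) holding at this node for all inputs. The conditioning event fails with probability at most $2^{B-1}\delta^B\le1/2$. The samples at the leaves are arbitrary.

Fix an input, and call an internal node *bad* if one of its $B+1$ samples is inaccurate. Nodes are bad independently, each with probability at most $2(B+1)\delta=1/(2eB)$. There are at most $\binom{B^2}{B}\le(eB)^B$ subtrees with $B$ nodes that contain the root. So one of them consists entirely of bad nodes with probability at most $2^{-B}$. By a union bound, some choice of samples has no such subtree on any input.

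An edge joining two accurate samples has slack at least $\eta D>r+1$, so near edges leave only bad nodes. Every reachable node other than the root is therefore a child of a node in the bad component of the root. That component has at most $B-1$ nodes, which gives (b). $\square$

### 5.2 Agreeing on a Sample

The *true walk* starts at the root and follows the first open edge until it reaches a node $u^*$ with none. By Lemma 9, $u^*$ is internal and $a(T_{u^*})$ is within $3\eta$ of the vector of an accurate sample. Allowing for rounding, every offer's average payoff on $T_{u^*}$ is within $5\eta$ of its average on $S$. So the offer $F=\mathcal A(T_{u^*})$ satisfies
$$F(S)\ge\mathrm{OPT}_{\mathcal G}/\beta-10\eta n.\tag{2}$$
It remains to let almost every bidder find $u^*$ without using her own bid.

Let $\kappa(z)=2^{-z}$ for $z\le r$ and $\kappa(z)=0$ for $z>r$. For an edge $f$ leaving $u$, define
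$$w(f)=\sum_{v}\kappa(\text{largest slack on the path from }u\text{ to }v),\qquad W(u)=1+\sum_{f\text{ leaving }u}w(f),$$
where $v$ ranges over the descendants of $u$ reached through $f$. If $f$ is open and leads to $u'$, then $w(f)=W(u')$. Let $w_i$ and $W_i$ be the same quantities computed with bidder $i$'s payoffs replaced by zeros.

The mechanism computes bidder $i$'s offer as follows.

1. Start at the root. At node $u$, an outgoing edge $f$ with $i\notin T_u\cup T_f$ is *accepted* if it is open. An outgoing edge with $i\in T_u\cup T_f$ is accepted if $w_i(f)>W_i(u)/2$.
2. Follow the first accepted edge, and repeat until there is none.
3. At the final node $u$, make the offer $\mathcal A(T_u\setminus\{i\})$.

None of this uses bid $i$, so the mechanism is truthful.

**Proof of Theorem 8:** Let $u$ be on the true walk, and let $f$ leave $u$. A node that contributes to $w(f)$ or $w_i(f)$ is reachable from the root along near edges, so there are at most $B^2$ such nodes in all. If $|z-z'|\le1$, then $\kappa(z')\le2\kappa(z)+2^{1-r}$. Since $B^22^{1-r}\le0.01$, every set $E$ of edges leaving $u$ satisfies
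$$w_i(E)\le2w(E)+0.01\qquad\text{and}\qquad w(E)\le2w_i(E)+0.01,\tag{3}$$
where the weight of a set is the sum of the weights of its edges.

Call $u$ *smooth* if the true walk leaves it by an edge $f^*$ with $w(f^*)\ge0.9\,W(u)$. Along the true walk $W$ decreases and stays in $[1,B^2]$. Hence only $O(\log B)$ of its nodes are not smooth, including $u^*$.

*No bidder leaves the true walk at a smooth node.* Let $Q=W(u)-w(f^*)\ge1$, so that $w(f^*)\ge9Q$. By (3), $w_i(f^*)>4Q$ and $W_i(u)-w_i(f^*)<2Q$. So $f^*$ satisfies $w_i(f)>W_i(u)/2$, and no other edge does. It is also the first open edge. Thus bidder $i$ accepts $f^*$ and no earlier edge.

*At most $14D$ bidders leave the true walk at any other node.* A bidder who leaves at $u$ either rejects the edge $f^*$ taken by the true walk, if there is one, or accepts an edge $f$ that is not open. In the first case she lies in $T_u\cup T_{f^*}$. In the second case she lies in $T_u\cup T_f$, and $w_i(f)>W_i(u)/2\ge1/2$. Then (3) gives
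$$w(f)\ge w_i(f)/3>W_i(u)/6\ge W(u)/12 .$$
At most 12 edges leaving $u$ have this much weight. So all the bidders who leave at $u$ lie in 14 samples.

Every bidder who stays on the true walk and is not in $T_{u^*}$ receives $F$. The number of exceptions is therefore $t=O(D\log B)=O(\epsilon^{-2}\log^2(n|\mathcal G|))$. The profit is at least $F(S)-t$, and (2) completes the proof. $\square$

### 5.3 A Lower Bound

Consider a digital good with values in $\{1,2\}$, and let $\mathcal G$ consist of the prices 1 and 2. By Corollary 2, a randomized mechanism with one exception earns $(\mathrm{OPT}_{\mathcal G}-2)/\sqrt2$, which exceeds $\frac23\mathrm{OPT}_{\mathcal G}$ in large markets.

**Theorem 10.** *In this setting, a deterministic truthful mechanism with $t$ exceptions that always earns at least $\frac23\mathrm{OPT}_{\mathcal G}$ has $t=\Omega(\log n)$.*

**Proof:** We may assume that $n$ is large and $1\le t\le n/10$. Let $Y$ be the indicator that the common price is 2. It is $t$-predictable on both values. If at least $0.85n$ bidders have value 2, then $Y=1$, because $n+t<\frac23\cdot1.7n$. If at most $0.15n$ do, then $Y=0$, because $0.3n+t<\frac23n$.

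Let $Y'$ be obtained from $Y$ by fixing some bids. Let each remaining bid be 2 independently with probability $p\in[0.1,0.9]$. Given that a bidder is pivotal for $Y'$, she is wrong with probability at least $0.1$. So the expected number of pivotal bidders is at most $10t$. In particular $|\frac{d}{dp}\mathbf E_p[Y']|\le10t$.

Suppose that $\mathbf E_p[Y']\ge1/2$. By Theorem 12, $Y'$ agrees with probability at least $0.95$ with a Boolean function $J$ of $2^{O(t)}$ bids. Then $\Pr[J=1]\ge0.45$, so $\Pr[Y'=0\mid J=1]\le1/9$. We can thus fix these bids so that the expectation becomes at least $8/9$. After we lower $p$ by $1/(30t)$, it is still at least $1/2$.

Start with $Y'=Y$ and $p=0.9$, and repeat this step $24t$ times. We reach $p=0.1$ with $\mathbf E_p[Y']\ge1/2$, having fixed $t\,2^{O(t)}$ bids. If that number were at most $n/50$, then with probability $1-o(1)$ at most $0.15n$ bidders would have value 2, forcing $Y'=0$. Hence $t\,2^{O(t)}>n/50$. $\square$

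## 6 Conclusions, Discussion, and Open Problems

Truthfulness forces a profit-maximizing seller to discriminate, but only against very few bidders. With randomness their number is independent of the size of the market, and is governed by the same quantity $\ln|\mathcal G|$ that governs the convergence rate. Without randomness it must grow with the market, but only polylogarithmically.

**Open Problems:** Our deterministic bounds do not match. For two prices the right number of exceptions lies between $\Omega(\log n)$ and $O(\log^2n)$. The tree of Lemma 9 is obtained by the probabilistic method, and we claim no efficient implementation of Theorem 8.

The guarantee of Theorem 1 holds in expectation, and its implementation enumerates $\mathcal G$. It would be interesting to know whether $O(\epsilon^{-1}\ln|\mathcal G|)$ exceptions can be achieved with only polynomially many calls to a pricing algorithm.

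## A Standard Tools

The exponential variables in Section 3 are the standard device for sampling consistently in proportion to weight. The ratio $Z_{s+1}/Z_s$ in the proof of Theorem 1 parallels the analysis of volume sampling in [7]. Section 5 uses the following two results.

**Theorem 11** (Hoeffding [15]). *The mean of $D$ numbers drawn uniformly without replacement from a finite list in $[0,1]$ differs from the mean of the list by more than $\eta$ with probability at most $2e^{-2\eta^2D}$.*

A coordinate is *pivotal* for a Boolean function at an input if flipping it changes the value of the function.

**Theorem 12** (Friedgut [5]; see [18, Section 10.3] for biased measures). *There is an absolute constant $C$ such that the following holds for all $p\in[0.1,0.9]$ and $I\ge1$. Suppose that the expected number of pivotal coordinates of a Boolean function, under the $p$-biased product measure, is at most $I$. Then the function agrees with probability at least $0.95$ with a Boolean function of at most $2^{CI}$ coordinates.*
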